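# Axis gains and the reduced-order models attainable by local nonlinear balanced truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation that puts a nonlinear control-affine system in input-normal/output-diagonal form is not unique when there are three or more states. We ask which reduced-order models result from truncation as the transformation ranges over all admissible choices. We work locally, with smooth systems whose linearization is minimal, asymptotically stable, and has distinct Hankel singular values. Each state carries an input gain and an output gain, which are functions of one variable and do not depend on the transformation. For every single-input single-output system of order $n$ and every $2\le r\le n-3$, we prove that the balanced truncations of order $r$ are exactly the order-$r$ systems of this class that share its first $r$ gains. With $m$ inputs and $p$ outputs, the same holds for a generic linearization if at least $p+2m$ states are discarded, and it fails for every system if fewer are. Where the classification holds, one balanced truncation has a closed form that requires no nonlinear transformation. In the single-input single-output range above, the choice of transformation can also make the second-order term of the output error arbitrarily large, even for a linear full-order model.

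## 1. Introduction

Balanced truncation reduces a control system by discarding states that are both hard to reach and hard to observe. For a stable, minimal linear system with distinct Hankel singular values, Moore's construction [14] gives one reduced-order model (ROM) of each order. Kabamba [11] and Ober [16] described that ROM explicitly: it is determined by the retained rows of the input matrix and the retained columns of the output matrix.

Scherpen [17] extended balancing to nonlinear systems by means of controllability and observability energy functions. Gray and Scherpen [10] found that the original singular value functions and balanced realizations were not unique. Fujimoto and Scherpen [7, 8] then introduced the axis singular value functions, which are intrinsic, and a realization in which both energies are sums of univariate functions. Taylor-series methods for the transformation were given by Fujimoto and Tsubakino [9] and Krener [13]. Scalable tensor methods were developed by Kramer, Gugercin, and Borggaard [12] and by Corbin, Sarkar, Scherpen, and Kramer [6]. Corbin and Kramer [5] have recently completed the computation through to an explicit polynomial ROM.

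One ambiguity remains in all of this. For $n\ge3$, the linear equations for the transformation coefficients are underdetermined. This is recorded in [6, Sec. 3] and is consistent with [7, 9, 13]. The algorithm of [6] takes the solution returned by a sparse QR solver, and its authors report no advantage from taking the minimum-norm solution instead. The nonuniqueness is thus well known, but we know of no description of the resulting ROMs. This paper asks: *which ROMs does one get from all the solutions?*

We answer this locally, for smooth systems whose linearization is minimal, asymptotically stable, and has distinct Hankel singular values. Every truncation of order $r$ inherits $r$ pairs of univariate functions, which we call *axis gains*. For $r\geq2$, we show that it need inherit nothing else. This holds for every single-input single-output (SISO) system once three states are discarded, and for generic systems with $m$ inputs and $p$ outputs once $p+2m$ states are discarded. The threshold is sharp. The result concerns exact transformations, so it holds for Taylor coefficients of all degrees simultaneously.

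Section 2 introduces the axis gains and the transformations that preserve both energies. Section 3 states the classification and constructs a transformation that produces a prescribed ROM, subject to an algebraic condition on the linearization. Section 4 verifies that condition, proves sharpness, and gives a closed-form ROM. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

Section 2.1 recalls the balancing theory and defines the gains. Section 2.2 sets up the tensor notation used to describe the freedom in the transformation. All maps are smooth and defined near the origin, and $O_k$ denotes terms of order at least $k$ in the state.

### 2.1. Nonlinear balancing theory

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$.

**Assumption 1.** We have $f(0)=0$ and $h(0)=0$. The linearization $(A,B,C)$ is minimal and asymptotically stable, with Hankel singular values $\sigma_1>\dots>\sigma_n>0$.

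The energy functions $\mathcal E_c,\mathcal E_o$ are the unique local solutions of
$$2\nabla\mathcal E_c^\top f+|g^\top\nabla\mathcal E_c|^2=0,\qquad 2\nabla\mathcal E_o^\top f+|h|^2=0\tag{2}$$
that have a nondegenerate minimum, of value zero, at the origin [17].

**Theorem 1** ([8, Thm. 8]). *Under Assumption 1, there is a local change of coordinates $x=\Phi(z)$ in which*
$$\mathcal E_c=\tfrac12\sum_i z_i^2,\qquad \mathcal E_o=\tfrac12\sum_i z_i^2\sigma_i^2(z_i),\qquad \sigma_i(0)=\sigma_i.\tag{3}$$

We call a realization satisfying (3) *balanced*. The further scaling used in [5, 8] acts on each coordinate separately, so it commutes with truncation and can be omitted. Put
$$\lambda_i(s)=\sigma_i^2(s)+\tfrac s2(\sigma_i^2)'(s),\qquad \Lambda(z)=\operatorname{diag}(\lambda_i(z_i)),\qquad\Sigma^2=\Lambda(0).$$
Then $\nabla\mathcal E_o=\Lambda z$ and $\sigma_i^2(s)=2\int_0^1t\lambda_i(ts)\,dt$. In a balanced realization, (2) reads
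$$2z^\top f+|g^\top z|^2=0,\qquad 2z^\top\Lambda f+|h|^2=0,\tag{4}$$
and its quadratic terms give
$$A+A^\top=-BB^\top,\qquad \Sigma^2A+A^\top\Sigma^2=-C^\top C.\tag{5}$$
The next lemma is the balanced canonical form of [11, 16] in input-normal coordinates.

**Lemma 1.** *Let $\sigma_1>\dots>\sigma_n>0$. Let $b_i^\top$ be the rows of $B$ and $c_i$ the columns of $C$. Then (5) holds if and only if $|c_i|=\sigma_i|b_i|$ for all $i$ and*
$$a_{ii}=-\frac{|b_i|^2}2,\qquad a_{ij}=\frac{\sigma_j^2b_i^\top b_j-c_i^\top c_j}{\sigma_i^2-\sigma_j^2}\quad(i\ne j).\tag{6}$$
*In that case $A$ is Hurwitz if and only if every $b_i\neq0$, and then $(A,B,C)$ is minimal with Hankel singular values $\sigma_i$.*

*Proof.* Solving (5) entry by entry gives the first claim. If $b_i=0$, then $Ae_i=0$.

Conversely, let $Ax=\mu x$ with $x\ne0$ and $\operatorname{Re}\mu\ge0$. By (5), $\operatorname{Re}\mu=0$, $B^\top x=0$, and $Cx=0$. The second equation gives $A^\top\Sigma^2x=-\mu\Sigma^2x$. The first then gives $B^\top\Sigma^2x=0$ and $A\Sigma^2x=\mu\Sigma^2x$. The eigenspace is therefore invariant under $\Sigma^2$, so it contains some $e_i$, and $b_i=0$.

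When $A$ is Hurwitz, its Gramians are $I$ and $\Sigma^2$. ∎

**Definition 1** (Axis gains). The $i$th *axis gains* of a balanced realization are
$$b_i(s)=g(se_i)^\top e_i\in\mathbb R^m,\qquad c_i(s)=h(se_i)/s\in\mathbb R^p.\tag{7}$$
The reflection $z_i\mapsto-z_i$ replaces them by $-b_i(-s),-c_i(-s)$. We identify gains that differ in this way.

At $s=0$ these are the vectors of Lemma 1. Restricting (4) to the $i$th axis gives $\lambda_i(s)=|c_i(s)|^2/|b_i(s)|^2$. Hence the gains determine the singular value functions.

Let $q=p+2m$, and define the coordinate-free map
$$H=\begin{bmatrix}h\\ g^\top\nabla\mathcal E_c\\ g^\top\nabla\mathcal E_o\end{bmatrix}\in\mathbb R^q.$$
In a balanced realization,
$$H(se_i)=s\begin{bmatrix}c_i(s)\\ b_i(s)\\ \lambda_i(s)b_i(s)\end{bmatrix},\qquad G:=DH(0)=\begin{bmatrix}C\\ B^\top\\ B^\top\Sigma^2\end{bmatrix}.\tag{8}$$

**Lemma 2.** *Up to reflections, the change of coordinates between two balanced realizations of (1) is $z+O_2$, fixes the axes pointwise, and preserves the functions (3). In particular, the axis gains depend only on the system.*

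*Proof.* The derivative at zero preserves $|z|^2$ and $z^\top\Sigma^2z$. It is therefore a diagonal sign matrix, which we remove by reflections.

The gradients $z$ and $\Lambda z$ are linearly dependent exactly when $(\lambda_i(z_i)-\lambda_j(z_j))z_iz_j=0$ for all $i\ne j$. Near zero, this happens exactly on the axes. Linear dependence of the gradients is coordinate-free, so each half-axis is mapped to itself. Since $|z|$ is preserved, it is fixed pointwise. The functions (3), and the gains by (8), are determined by values on the axes. ∎

Fix $r<n$. Let $E=[I_r\ \ 0]^\top\in\mathbb R^{n\times r}$ and $\Sigma_1=E^\top\Sigma E$.

**Definition 2** (Balanced truncation). The *truncation* of a balanced realization is
$$\dot\xi=E^\top f(E\xi)+E^\top g(E\xi)u,\qquad y=h(E\xi).$$
A *balanced truncation* of (1) is a system that equals, up to a local change of state coordinates, the truncation of some balanced realization of (1).

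The truncation satisfies (4) with $\hat\Lambda(\xi)=\operatorname{diag}(\lambda_i(\xi_i))_{i\le r}$. By Lemma 1, it satisfies Assumption 1 and is balanced, as in [8, Thm. 10]. Its map (8) is $H(E\xi)$, so its gains are the first $r$ gains of (1).

### 2.2. Alternating tensors and energy-preserving transformations

Let $\mathcal A_n$ be the space of alternating trilinear forms on $\mathbb R^n$. We regard $\omega(\cdot,v,w)$ as a vector, and define
$$X_\omega(z)=\omega(\cdot,z,\Lambda(z)z),\qquad Q_\omega(z)=\omega(\cdot,z,\Sigma^2z).\tag{9}$$
The $i$th component of $Q_\omega$ is $\sum_{j<k}\omega_{ijk}(\sigma_k^2-\sigma_j^2)z_jz_k$, so the map $\omega\mapsto Q_\omega$ is injective. Hats denote the corresponding objects on $\mathbb R^r$.

Call a vector field $v$ *neutral* if $z^\top v=z^\top\Lambda v=0$. Each $X_\omega$ is neutral and vanishes on the axes. These fields are of the type introduced by Nambu [15]. Part (ii) below is an elementary instance of the determinantal relations of Buchsbaum and Rim [1].

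**Lemma 3.** *The following hold in every dimension, with smooth dependence on parameters.*

*(i) A function $F$ that vanishes on the axes can be written as $\sum_{j<k}z_jz_kF_{jk}(z)$.*

*(ii) A neutral field can be written as $X_{\omega(z)}(z)$ for a smooth $\mathcal A_n$-valued function $\omega$.*

*Proof.* (i) Telescope $F(z)$ over the points $(z_1,\dots,z_k,0,\dots,0)$. The integral form of Taylor's formula gives $F=\sum_kz_kF_k(z_1,\dots,z_k)$. Each $F_k$ vanishes when $z_1=\dots=z_{k-1}=0$, so the same formula gives $F_k=\sum_{j<k}z_jF_{jk}$. This construction is linear in $F$ and respects homogeneous degrees.

(ii) On the plane spanned by $e_j$ and $e_n$, neutrality gives $(\lambda_n-\lambda_j)z_nv_n=0$. Thus $v_n=0$ on that plane. For $n\le2$, neutrality forces $v=0$.

For $n\ge3$, treat $z_n$ as a parameter. By (i), $v_n=\sum_{j<k<n}z_jz_kF_{jk}$. Subtract $X_{\omega(z)}(z)$, where $\omega_{njk}=F_{jk}/(\lambda_k-\lambda_j)$ and the entries without the index $n$ are zero. The remainder has $v_n=0$ and is neutral in $n-1$ variables. Induction completes the proof. ∎

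Let $\Psi(z,\omega)$ be the time-one flow of $X_\omega$ for constant $\omega$. Since $X_\omega=O_2$, it is defined near $\{0\}\times\mathcal A_n$. It preserves both functions (3) for each value of $\omega$. Hence, for **any** smooth function $\omega(z)$, the map
$$z\mapsto\Psi(z,\omega(z))=z+Q_{\omega(0)}(z)+O_3$$
is a local diffeomorphism that preserves (3) and fixes the axes. It takes a balanced realization to another one.

A change of coordinates $z+Q(z)+O_3$, with $Q$ quadratic, changes the lowest nonlinear terms by
$$\delta f=AQ-DQ\,Az,\qquad \delta g=-DQ\,B,\qquad \delta H=GQ.\tag{10}$$

**Remark 1.** The equations of [6, Thm. 2] say that a polynomial $\Phi$ of degree $d-1$ achieves (3) through degree $d$. Their solutions are exactly the Taylor polynomials of the transformations in Theorem 1.

One inclusion is immediate. For the other, the linear term is unique up to reflections. Suppose that an exact transformation agrees with $\Phi$ below degree $k$, where $2\le k\le d-1$. In its coordinates, $\Phi=z+v+O_{k+1}$, with $v$ homogeneous of degree $k$. Then $z^\top v=0$, and $z^\top\Sigma^2v$ is a sum of univariate monomials. This sum vanishes on the axes because $z^\top v=0$, so it is zero. Lemma 3(ii), with constant $\Lambda$, gives $v=Q_{\omega(z)}(z)$ with $\omega$ homogeneous of degree $k-2$. Composing the exact transformation with $\Psi(z,\omega(z))$ extends the agreement through degree $k$.

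## 3. Main result: classification of balanced truncations

Let $\mathcal B_r$ be the class of balanced truncations of (1) of order $r$. Let $\mathcal G_r$ be the class of all systems of order $r$ that satisfy Assumption 1 and whose axis gains are the first $r$ axis gains of (1). Section 2.1 shows that $\mathcal B_r\subseteq\mathcal G_r$.

**Theorem 2.** *Let (1) satisfy Assumption 1, and let $2\le r<n$.*

*(a) If $m=p=1$ and $n-r\ge3$, then $\mathcal B_r=\mathcal G_r$.*

*(b) If $n-r\ge p+2m$, then $\mathcal B_r=\mathcal G_r$ whenever the matrices $(B,C)$ of the balanced linearization lie outside the zero set of a nonzero polynomial. This polynomial depends only on $n,r,m,p$.*

*(c) If $n-r<p+2m$, then $\mathcal B_r\ne\mathcal G_r$.*

No condition is placed on the nonlinear terms of (1). For $r=1$, (4) and (7) determine the ROM uniquely.

Parts (a) and (b) rest on a condition on the linearization. Given $K\in\mathbb R^{r\times r}$, define $R:\mathcal A_r\to\mathcal A_r$ by
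$$R\tau=\tau(K^\top\cdot,\cdot,\cdot)+\tau(\cdot,K^\top\cdot,\cdot)+\tau(\cdot,\cdot,K^\top\cdot).$$
The eigenvalues of $R$ are sums of three eigenvalues of $K$. For $r=2$ the space $\mathcal A_r$ is zero, and $R$ counts as invertible.

**Condition S.** The last $n-r$ columns of $G$ span $\mathbb R^q$. Moreover, there is $J\in\mathbb R^{n\times r}$ with $E^\top J=I$ and $GJ=0$ such that, for $K=E^\top AJ$:

- the operator $R$ is invertible;
- the pair $(K,\ K\Sigma_1^2-\Sigma_1^2K)$ is controllable.

We also use the strong unstable manifold theorem in the following form [2, 3]. Let a smooth vector field vanish at zero. Suppose that, for some $\rho>0$, no eigenvalue of its linearization has real part $\rho$. Then there is a smooth local invariant manifold tangent to the spectral subspace of the eigenvalues with real part greater than $\rho$. It is analytic if the field is.

**Theorem 3.** *Let $(f,g,h)$ be a balanced realization satisfying Condition S, with $r\ge2$. Let $(\hat f,\hat g,\hat h)$ be a balanced realization of order $r$ whose gains (7) equal the first $r$ gains of $(f,g,h)$. Then there is a local diffeomorphism preserving (3) after which the truncation of $(f,g,h)$ is exactly $(\hat f,\hat g,\hat h)$. If both realizations are analytic, the diffeomorphism can be chosen analytic.*

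The proof first matches $H$ by an implicit function argument. The remaining mismatch is neutral. Removing it leads to a first-order partial differential equation, which we solve with an invariant manifold.

*Proof.* The equality of gains has three consequences:

- the target has the same functions $\lambda_1,\dots,\lambda_r$;
- $H(E\xi)-\hat H(\xi)$ vanishes on the axes, by (8);
- the target and the truncation have the same linearization, by Lemma 1.

Since $GJ=0$, we have $CJ=0$, $J^\top B=0$, and $J^\top\Sigma^2B=0$. Together with (5), these give
$$J^\top AE=-K^\top,\qquad J^\top\Sigma^2AE=-K^\top\Sigma_1^2.\tag{11}$$

We use two families of tensors. First, choose a $q$-dimensional subspace $\mathcal W\subseteq\ker E^\top$ on which $G$ is bijective. Let $\mathcal U$ consist of the tensors $\upsilon=\sum_{j<k\le r}w_{jk}\wedge e_j\wedge e_k$ with $w_{jk}\in\mathcal W$. For these,
$$GQ_\upsilon(E\xi)=\sum_{j<k\le r}(\sigma_k^2-\sigma_j^2)\,\xi_j\xi_k\,Gw_{jk}.\tag{12}$$

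Second, for $\tau\in\mathcal A_r$ put $\tau_J=\tau(J^\top\cdot,J^\top\cdot,J^\top\cdot)$. Then $Q_{\tau_J}(z)=J\tau(\cdot,J^\top z,J^\top\Sigma^2z)$, so $GQ_{\tau_J}=0$ and $Q_{\tau_J}(E\xi)=J\hat Q_\tau(\xi)$. At $z=E\xi$, (11) yields
$$\begin{aligned}E^\top(AQ_{\tau_J}-DQ_{\tau_J}Az)&=K\tau(\cdot,\xi,\Sigma_1^2\xi)+\tau(\cdot,K^\top\xi,\Sigma_1^2\xi)+\tau(\cdot,\xi,K^\top\Sigma_1^2\xi)\\&=\hat Q_{R\tau}(\xi).\end{aligned}\tag{13}$$

*Step 1: match the quadratic terms.* The quadratic part of $H(E\xi)-\hat H(\xi)$ contains only products $\xi_j\xi_k$ with $j<k$. By (10) and (12), a transformation $\Psi(\cdot,\upsilon)$ with constant $\upsilon\in\mathcal U$ removes it.

After this change, put $D(\xi)=E^\top f(E\xi)-\hat f(\xi)=O_2$. Subtracting the equations (4) of the two reduced systems gives $\xi^\top D=O_4$ and $\xi^\top\hat\Lambda D=O_4$. By Lemma 3(ii) with constant $\Lambda$, the quadratic part of $D$ is $\hat Q_\delta$ for some $\delta\in\mathcal A_r$.

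Now apply $\Psi(\cdot,\tau_J)$ with $R\tau=-\delta$. By (13), this removes $\hat Q_\delta$, and it leaves the quadratic part of $H$ unchanged. We may therefore assume that
$$H(E\xi)-\hat H(\xi)=O_3,\qquad E^\top f(E\xi)-\hat f(\xi)=O_3.\tag{14}$$

*Step 2: match $H$ exactly, keeping $\tau$ free.* Since $\Psi$ fixes the axes, Lemma 3(i) gives
$$H(\Psi(E\xi,\tau_J+\upsilon))-\hat H(\xi)=\sum_{j<k}\xi_j\xi_kF_{jk}(\xi,\tau,\upsilon).$$
By (12) and (14), $F_{jk}(0,\tau,\upsilon)=(\sigma_k^2-\sigma_j^2)Gw_{jk}$. These values form an invertible linear function of $\upsilon\in\mathcal U$. The implicit function theorem gives $\upsilon(\xi,\tau)$ near $(0,0)$ such that all $F_{jk}$ vanish and $\upsilon(0,\tau)=0$. Define
$$\Phi_\tau(z)=\Psi\big(z,\tau_J+\upsilon(E^\top z,\tau)\big)=z+Q_{\tau_J}(z)+O_3.$$

Let $(f^\tau,g^\tau,h^\tau)$ be the balanced realization obtained from $\Phi_\tau$. Its truncation has the same map $\hat H$ as the target. The first block of $\hat H$ gives $h^\tau(E\xi)=\hat h(\xi)$. The other two blocks show that the columns of $E^\top g^\tau(E\xi)-\hat g(\xi)$ are neutral. By (4), $E^\top f^\tau(E\xi)-\hat f(\xi)$ is neutral as well.

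*Step 3: express the mismatch through variations of $\tau$.* Put
$$Z(z,\tau)=(D_z\Phi_\tau)^{-1}D_\tau\Phi_\tau:\mathcal A_r\to\mathbb R^n.$$
Differentiating $\mathcal E_c\circ\Phi_\tau=\mathcal E_c$ and $\mathcal E_o\circ\Phi_\tau=\mathcal E_o$ shows that $Z\delta$ is neutral for every $\delta\in\mathcal A_r$. Also, $Z\delta=Q_{\delta_J}+O_3$.

Thus $E^\top Z(E\xi,\tau)\delta$ is neutral on $\mathbb R^r$, with quadratic part $\hat Q_\delta$. Applying Lemma 3(ii) to a basis of $\mathcal A_r$, we obtain a smooth linear map $M(\xi,\tau)$ with
$$E^\top Z(E\xi,\tau)\delta=\hat X_{M(\xi,\tau)\delta}(\xi),\qquad M(0,\tau)=I.$$
As $M$ is invertible, Lemma 3(ii) shows that every neutral field on $\mathbb R^r$ is $E^\top Z$ applied to a smooth $\mathcal A_r$-valued function.

Consequently, there are smooth $\alpha(\xi,\tau)\in\mathcal A_r$ and $\beta(\xi,\tau):\mathbb R^m\to\mathcal A_r$ such that
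$$\bar f:=f^\tau(E\xi)-Z\alpha,\qquad \bar g:=g^\tau(E\xi)-Z\beta$$
satisfy $E^\top\bar f=\hat f$ and $E^\top\bar g=\hat g$. Here $Z$ is evaluated at $(E\xi,\tau)$. Comparing quadratic terms by (13) and (14), and using $Z=O_2$, we find
$$\alpha(0,\tau)=R\tau,\qquad\bar f=AE\xi+O_2,\qquad\bar g=B+O_1.\tag{15}$$

*Step 4: let $\tau$ depend on the state.* Suppose that $T:\mathbb R^n\to\mathcal A_r$ satisfies $T(0)=0$ and
$$DT\,\bar f=\alpha,\qquad DT\,\bar g=\beta\qquad\text{at }z=E\xi,\ \tau=T(E\xi).\tag{16}$$
The map $\Phi(z)=\Phi_{T(z)}(z)=z+O_2$ preserves (3), and $D\Phi=D_z\Phi_\tau\,(I+Z\,DT)$. At $z=E\xi$,
$$D\Phi\,\bar f=D_z\Phi_\tau(\bar f+Z\alpha)=D_z\Phi_\tau f^\tau=f(\Phi),$$
and likewise $D\Phi\,\bar g=g(\Phi)$. So the transformed drift and input map at $E\xi$ are $\bar f$ and $\bar g$, and the transformed output is $\hat h$. The truncation is then the target. It remains to solve (16), which is vacuous if $r=2$.

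For $Y\in\mathbb R^{r\times r}$, put $P=J^\top+Y(J^\top\Sigma^2-\Sigma_1^2J^\top)$. Then $PE=I$ and $PB=0$. By (11),
$$V:=PAE=-K^\top+Y(\Sigma_1^2K^\top-K^\top\Sigma_1^2).$$
Fix $\rho>0$ larger than the real part of every eigenvalue of $R$. By controllability and pole placement, choose $Y$ so that all eigenvalues of $V$ have real part greater than $\rho$.

The last $n-r$ rows of $B$ have rank $m$, by Condition S. Choose $L\in\mathbb R^{m\times n}$ with $LE=0$ and $LB=I$. We seek $T$ in the form
$$T(z)=t(Pz)+\kappa(Pz)Lz.$$
Then $T(E\xi)=t(\xi)$ and $DT(E\xi)=Dt\,P+\kappa L$. The second equation in (16) is solved by
$$\kappa=(\beta-Dt\,P\bar g)(L\bar g)^{-1}.$$
With $\nu=(L\bar g)^{-1}L\bar f$, the first equation becomes
$$Dt\;P(\bar f-\bar g\nu)=\alpha-\beta\nu\qquad\text{at }\tau=t(\xi).$$
This says that the graph of $t$ is invariant under the vector field
$$\dot\xi=P(\bar f-\bar g\nu),\qquad\dot\tau=\alpha-\beta\nu\tag{17}$$
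on $\mathbb R^r\times\mathcal A_r$.

By (15), both $\nu$ and $P\bar g$ vanish at $\xi=0$. Hence (17) vanishes at $(0,0)$, with linearization
$$\begin{bmatrix}V&0\\ *&R\end{bmatrix}.$$
The spectral subspace belonging to the eigenvalues of $V$ is complementary to $\{0\}\times\mathcal A_r$. The strong unstable manifold is therefore the graph of a smooth function $t$ with $t(0)=0$. This solves (16).

Flows, Lemma 3, the implicit function theorem, and the invariant manifold theorem all preserve analyticity, which proves the last assertion. ∎

Every member of $\mathcal G_r$ has a balanced realization by Theorem 1, and reflections make its gains equal to those of (1). Thus Condition S implies $\mathcal B_r=\mathcal G_r$.

## 4. Analysis of the solvability condition and the threshold

Section 4.1 verifies Condition S, proving parts (a) and (b) of Theorem 2. Section 4.2 proves part (c). Section 4.3 gives a closed-form member of $\mathcal G_r$ and its cost.

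### 4.1. Verification of Condition S

**Proposition 1.** *Condition S holds for every balanced SISO system with $r\ge2$ and $n-r\ge3$.*

*Proof.* Put $\theta_i=c_i/b_i=\pm\sigma_i$. Formula (6) becomes
$$a_{ij}=-\frac{b_ib_j\theta_j}{\theta_i+\theta_j}.\tag{18}$$
The $i$th column of $G$ is $b_i(\theta_i,1,\theta_i^2)^\top$. Any three columns are independent by the Vandermonde determinant.

Let $l$ range over $r+1,r+2,r+3$, and let $\ell_l$ be the Lagrange polynomials for the nodes $\theta_l$. Define
$$Je_j=e_j-\sum_l\frac{b_j}{b_l}\ell_l(\theta_j)e_l,\qquad j\le r.$$
Interpolation is exact on quadratics, so $GJ=0$.

Put $\pi(t)=\prod_l(t-\theta_l)$. By (18), $K_{ij}/(b_ib_j)$ is the interpolation error, at $t=\theta_j$, of the function $-1+\theta_i/(\theta_i+t)$. The interpolation error of $1/(\theta_i+t)$ is $\pi(t)/((\theta_i+t)\pi(-\theta_i))$. Therefore
$$K_{ij}=\frac{b_ib_j\theta_i\,\pi(\theta_j)}{(\theta_i+\theta_j)\,\pi(-\theta_i)}.$$
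Since the discarded singular values are the smaller ones,
$$d_i:=-\pi(\theta_i)\pi(-\theta_i)=\prod_l(\sigma_i^2-\sigma_l^2)>0\qquad(i\le r).$$
Set $v_i=b_i\pi(\theta_i)/\sqrt{d_i}\neq0$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$. Conjugating $K$ by $\operatorname{diag}(\sqrt{d_i})$ gives the matrix
$$\tilde K_{ij}=-\frac{\theta_iv_iv_j}{\theta_i+\theta_j}.$$
Its transpose has the form (18), so it is Hurwitz by Lemma 1. Hence $R$ is invertible.

The conjugation commutes with $\Sigma_1^2=\Theta^2$, so controllability can be checked for $\tilde K$. From $\Theta\tilde K+\tilde K\Theta=-\Theta vv^\top$ we obtain
$$\tilde K\Theta^2-\Theta^2\tilde K=\Theta^2vv^\top-\Theta vv^\top\Theta.$$
Suppose that a left eigenvector $x^*$ of $\tilde K$, with eigenvalue $\mu$, annihilates this matrix. The vectors $v$ and $\Theta v$ are independent because $r\ge2$, so $x^*\Theta v=0$. It follows that $x^*\Theta\tilde K=-\mu x^*\Theta$. Then $\mu$ and $-\mu$ are both eigenvalues of a Hurwitz matrix, which is impossible. The Hautus test gives controllability. ∎

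**Proposition 2.** *For $r\ge2$ and $n-r\ge q$, Condition S holds outside the zero set of a nonzero polynomial in $(B,C)$.*

*Proof.* By Lemma 1, the quantities $\sigma_i^2=|c_i|^2/|b_i|^2$, $A$, and $G$ are rational functions of $(B,C)$. Let $G'$ consist of columns $r+1,\dots,r+q$ of $G$. When $G'$ is invertible, there is a unique $J$ with $E^\top J=I$ and $GJ=0$ whose rows after $r+q$ vanish. It is also rational in $(B,C)$.

Let $\mathcal C$ be the controllability matrix of the pair in Condition S. Multiply $\det R\,\det(\mathcal C\mathcal C^\top)$ by a high power of $\det G'$ and clear the remaining denominators. These denominators do not vanish when the $b_i$ are nonzero and the $\sigma_i$ distinct. We obtain a polynomial whose nonvanishing at a balanced linearization implies Condition S.

To show that this polynomial is nonzero, take the first $r+3$ pairs $(b_i,c_i)$ from a balanced SISO system, placed in the first input and output channels. Columns $r+1,r+2,r+3$ of $G$ are then independent, and their span contains the first $r$ columns.

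As $(b,c)$ varies, the vectors $(c,\ b,\ |c|^2b/|b|^2)$ span $\mathbb R^q$, because their three blocks have different degrees in $c$. We can therefore choose the remaining pairs so that $G'$ is invertible. A small perturbation of those pairs makes all the $\sigma_i$ distinct; their order does not matter for evaluating the polynomial. At this point $K$ is the matrix of Proposition 1, so the polynomial does not vanish. ∎

### 4.2. Sharpness of the threshold

Call the quadratic terms of $\hat f,\hat h$, together with the linear terms of $\hat g$, the *second jet* of a reduced realization.

**Proposition 3.** *Let (1) satisfy Assumption 1, and let $2\le r<n$.*

*(i) The second jets of balanced realizations of members of $\mathcal B_r$ lie in finitely many affine spaces, each of dimension at most $\binom r3+(n-r)\binom r2$.*

*(ii) The second jets of balanced realizations of members of $\mathcal G_r$ contain an affine space of dimension $\binom r3+q\binom r2$.*

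*Proof.* (i) Suppose that a change of coordinates $\chi$ takes a truncation to another balanced realization. Apply $\chi$ to the first $r$ coordinates of the full system and the identity to the others. This preserves the form (3). Hence every balanced realization of a member of $\mathcal B_r$ is itself a truncation.

By Lemma 2, two balanced realizations of (1) differ, up to reflections, by a map $z+Q+O_3$ preserving (3). The cubic terms give $z^\top Q=z^\top\Sigma^2Q=0$, so $Q=Q_\omega$ by Lemma 3(ii).

By (10), the change in the truncated second jet is linear in $\omega$. It involves only $Q_\omega(E\xi)$ and $E^\top DQ_\omega(E\xi)$. These depend only on the entries of $\omega$ with at least two indices in $\{1,\dots,r\}$. There are $\binom r3+(n-r)\binom r2$ such independent entries.

(ii) Start from any truncation. Add $\sum_{j<k}\eta_{jk}\xi_j\xi_k$ to $\hat h$, with $\eta_{jk}\in\mathbb R^p$. Add $\sum_{k\ne j}\xi_k\zeta_{jk}^\top$ to row $j$ of $\hat g$, with $\zeta_{jk}\in\mathbb R^m$. This introduces $q\binom r2$ parameters and does not change the gains.

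The changes in $|\hat g^\top\xi|^2$ and $|\hat h|^2$ are $O_3$ and vanish on the axes. By Lemma 3(i), write them as $-2\sum_{j<k}\xi_j\xi_k\phi_{jk}$ and $-2\sum_{j<k}\xi_j\xi_k\psi_{jk}$, respectively. Add to $\hat f$ the field
$$\hat X_\tau+\sum_{j<k}\frac{(\psi_{jk}-\lambda_k\phi_{jk})\xi_ke_j-(\psi_{jk}-\lambda_j\phi_{jk})\xi_je_k}{\lambda_j-\lambda_k},\qquad\tau\in\mathcal A_r.$$
Direct substitution shows that (4) holds again. The linearization is unchanged, so the new system is balanced and belongs to $\mathcal G_r$.

The division in Lemma 3(i) is linear and respects degrees, so the second jet is affine in $(\eta,\zeta,\tau)$. It determines $\eta$ and $\zeta$ through $\hat h$ and $\hat g$, and then determines $\tau$ through $\hat f$. ∎

If $n-r<q$, the affine space in (ii) cannot be covered by the spaces in (i). This proves Theorem 2(c) and completes the proof of Theorem 2.

**Remark 2.** Some exceptional set is needed in Theorem 2(b). If two outputs of (1) are identical, they remain identical in every truncation. The construction in (ii) gives members of $\mathcal G_r$ in which they differ.

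### 4.3. A closed-form truncation and its cost

Let $\hat B(\xi)$ have rows $b_i(\xi_i)^\top$, and let $\hat C(\xi)$ have columns $c_i(\xi_i)$, for $i\le r$. Define $\hat A(\xi)$ by (6), with $b_i,c_i,\sigma_i^2$ replaced by $b_i(\xi_i),c_i(\xi_i),\lambda_i(\xi_i)$.

**Corollary 1.** *Under the hypotheses of Theorem 2(a) or (b), the system*
$$\dot\xi=\hat A(\xi)\xi+\hat B(\xi)u,\qquad y=\hat C(\xi)\xi\tag{19}$$
*is a balanced truncation of (1). In the SISO case, with $\theta_i(s)=c_i(s)/b_i(s)$, it reads*
$$\dot\xi_i=b_i(\xi_i)\Big(u-\sum_{j=1}^r\frac{c_j(\xi_j)\xi_j}{\theta_i(\xi_i)+\theta_j(\xi_j)}\Big),\qquad y=\sum_{j=1}^rc_j(\xi_j)\xi_j.$$

*Proof.* By Lemma 1, the three matrices satisfy (5) at each small $\xi$, with $\hat\Lambda(\xi)$ in place of $\Sigma^2$. Multiplying by $\xi^\top$ on the left and $\xi$ on the right gives (4). The linearization satisfies Assumption 1, again by Lemma 1, and the gains are the prescribed ones. So (19) lies in $\mathcal G_r=\mathcal B_r$. ∎

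The gains can be found without the transformation. The curve $\gamma_i(s)=\Phi(se_i)$ satisfies the equations of the singular value analysis of [7, 8],
$$\nabla\mathcal E_o(\gamma_i)=\lambda_i\nabla\mathcal E_c(\gamma_i),\qquad\mathcal E_c(\gamma_i)=s^2/2.$$
In the original coordinates, $s\,b_i(s)=(g^\top\nabla\mathcal E_c)(\gamma_i(s))$ and $s\,c_i(s)=h(\gamma_i(s))$.

After linear balancing, write $\gamma_i=se_i+\sum_{k\ge2}\gamma^{(k)}s^k$ and $\lambda_i=\sigma_i^2+\sum_{k\ge1}\lambda^{(k)}s^k$. At each order, the equations express
$$(\Sigma^2-\sigma_i^2I)\gamma^{(k)}-\lambda^{(k-1)}e_i\qquad\text{and}\qquad e_i^\top\gamma^{(k)}$$
in terms of earlier coefficients. This system has a unique solution. Solving it divides only by gaps $\sigma_j^2-\sigma_i^2$ with $i\le r$, never by a gap between two discarded values. The energy functions must still be computed, for example as in [4].

With gains approximated to degree $d$, the model (19) is stored in $r(m+p)(d+1)$ numbers. It is evaluated in $O((m+p)(r^2+rd))$ operations. By comparison, a dense polynomial drift of degree $d$ has $r\big(\binom{r+d}d-1\big)$ coefficients.

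## 5. Examples

The examples are exact calculations. The first shows how the choice of transformation affects accuracy, and the second shows that it can remove a nonlinearity altogether.

### 5.1. A linear system with bilinear truncations

For the step input $u\equiv\varepsilon$ and zero initial state, write the output as $\varepsilon y^{(1)}(t)+\varepsilon^2y^{(2)}(t)+O(\varepsilon^3)$. The coefficients do not depend on the state coordinates.

**Corollary 2.** *Let (1) be SISO and satisfy Assumption 1, and let $2\le r\le n-3$. If $(\hat f,\hat g,\hat h)$ is a truncation and $S$ is skew-symmetric, then $(\hat f,\hat g+S\xi,\hat h)$ is a balanced truncation of (1). For every sufficiently small $t>0$, the coefficient $y^{(2)}(t)$ takes all real values as the ROM ranges over $\mathcal B_r$.*

*Proof.* Since $\xi^\top S\xi=0$ and $S_{ii}=0$, neither (4) nor the gains change. Theorem 2(a) gives the first claim.

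The change in $y^{(2)}$ is linear in $S$ and equals
$$\frac{t^2}2\sum_{j<k}S_{jk}b_jb_k(\theta_j-\theta_k)+O(t^3).$$
Choose $S$ so that the sum is nonzero, and scale it. ∎

Thus no quantity computed from the full-order model bounds the second-order error of all its balanced truncations, however small the discarded singular values are.

For a concrete case, take the linear system (18) with $n=5$, $b_i=1$, and $c_i=\theta_i=6-i$. For every real $k$, the bilinear system
$$\dot\xi=-\begin{bmatrix}1/2&4/9\\5/9&1/2\end{bmatrix}\xi+\begin{bmatrix}1-2k\xi_2\\1+2k\xi_1\end{bmatrix}u,\qquad y=5\xi_1+4\xi_2$$
is one of its balanced truncations. It has $y^{(2)}=-kt^2+O(t^3)$, whereas the full system has $y^{(2)}=0$.

The quadratic part of the transformation is $kQ_\omega$, where $\omega=(e_3-2e_4+e_5)\wedge e_1\wedge e_2$ and
$$Q_\omega=\big(z_2(-7z_3+24z_4-15z_5),\ z_1(16z_3-42z_4+24z_5),\ -9z_1z_2,\ 18z_1z_2,\ -9z_1z_2\big)^\top.$$
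This can be checked directly from (10). At $z=E\xi$,
$$CQ_\omega=0,\qquad -E^\top DQ_\omega B=(-2\xi_2,\ 2\xi_1)^\top,$$
$$E^\top AQ_\omega=E^\top DQ_\omega Az=-\xi_1\xi_2\,(15/56,\ 12/35)^\top.$$

### 5.2. A quadratic system with a linear truncation

Take (18) with $n=6$, $b_i=1$, and $c_i=\theta_i=7-i$. Add to the drift the rigid-body term
$$k\,(-9z_2z_3,\ 20z_1z_3,\ -11z_1z_2,\ 0,\ 0,\ 0)^\top.$$
This field is neutral, so the system is balanced and has constant gains. For $r=3$, truncating in these coordinates keeps the whole nonlinear term, since it couples only retained states.

The model (19), however, is linear and independent of $k$. By Corollary 1, it is a balanced truncation of the same system. The transformation producing it is analytic by Theorem 3.

## 6. Conclusion

We have classified the local balanced truncations of order $r\ge2$ of smooth systems whose linearization is minimal, asymptotically stable, and has distinct Hankel singular values. They are exactly the systems with the same first $r$ axis gains. This holds for every SISO system when at least three states are discarded, and for generic multivariable systems when at least $p+2m$ are. Below that threshold it always fails. In the range of the classification, the balancing conditions constrain the ROM only through data on $r$ curves. Any further property must come from the rule that selects among solutions of the underdetermined equations.

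The neighborhood on which the constructed transformation exists depends on the target. We have not compared the accuracy of (19) with that of the sparse or minimum-norm selections in [6], nor described $\mathcal B_r$ completely below the threshold. A natural next step is to minimize an input-output error over $\mathcal G_r$, which can now be done without reference to a full-order transformation.
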